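# On Approximation in Measure by Ridge Functions without the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

Let $M_n$ be the set of sums of $n$ ridge functions on the unit ball $B^d$. In $L_p$, $p\ge 1$, classes of smoothness $r$ are approximated by $M_n$ with the order $n^{-r/(d-1)}$, and in $L_2$ some Lipschitz functions require a number of terms exponential in $d$. We show that both obstructions disappear when $p<1$, and for approximation in measure. A fixed set of $(d^{c}\log(1/\varepsilon))^{\lceil\log_2 d\rceil}$ directions suffices to approximate every $1$-Lipschitz function within $\varepsilon$, with respect to every probability measure on the ball. Consequently a network of this size, with one hidden layer, a suitable sigmoidal activation and a clipped output, attains accuracy $\varepsilon$ in $L_2$. For the Besov-type class $\mathcal B^r$ the error is $O(\exp(-cn^{1/\lceil\log_2 d\rceil}))$. It is at least $e^{-c'n}$ for most functions in the sense of the uniform measure on $\mathcal B^r$, so that in the plane the decay is exactly exponential. We also determine which sets of directions are fundamental in $L_p$, $p<1$.

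## 1. INTRODUCTION

This paper concerns approximation on the unit ball $B^d\subset\mathbb R^d$, $d\ge2$, by the manifold
$$M_n=\Big\{\sum_{i=1}^n g_i(a_i\cdot x):\ a_i\in S^{d-1}\Big\},$$
where the profiles $g_i$ are arbitrary functions of one variable. Every network with one hidden layer of $n$ units belongs to $M_n$, whatever its activation function. Lower bounds for $M_n$ are therefore understood as limitations of the architecture itself.

Vostrecov and Kreines [17] and Lin and Pinkus [10] found the sets of directions for which ridge functions are fundamental in the uniform norm. Maiorov [11] proved that the $L_2$-distance from a Sobolev class of smoothness $r$ to $M_n$ has the order $n^{-r/(d-1)}$. This was carried over to other spaces $L_p$, $p\ge1$, in [7, 12]. Geuchen *et al.* [6] closed a gap in [12] and obtained the order $n^{-r/(d-\ell)}$ for ridge functions of $\ell$ variables.

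In high dimension, Eldan and Shamir [5] showed that one hidden layer may need exponentially many units to reach a constant $L_2$-error. Zhu and Ren [18] proved such a bound for arbitrary square-integrable profiles and the uniform distribution on a cube. After the cube is scaled into $B^d$, their target has Lipschitz constant $O(d)$.

Maiorov, Meir, and Ratsaby [13] asked whether the order $n^{-r/(d-1)}$ is caused by a few exceptional functions. They put a uniform measure $\mu$ on a class $\mathcal B^r$ of Besov type and showed that it is not: discarding a set of functions of small measure leaves the order unchanged.

We ask the complementary question, in which a set of *points* of small measure is discarded. This is the relevant question when a network is judged by the probability that its answer is wrong, or when its output is passed through a bounded unit. The answer is the opposite one. Outside a set of probability $\varepsilon$, every function with values in $[-1,1]$ and Lipschitz constant $\Lambda$ can be approximated within $\varepsilon$ by
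$$n\le\big(d^{c}\log(\Lambda/\varepsilon)\big)^{\lceil\log_2d\rceil}\tag{1}$$
ridge functions, where $c$ is an absolute constant. The distribution of the points is arbitrary, and the directions depend neither on it nor on the function. The same holds for approximation in $L_p$, $0<p<1$, with $c=c(p)$.

For fixed $d$, the bound (1) is a power of $\log(1/\varepsilon)$, whereas for $p\ge1$ the order is $\varepsilon^{-(d-1)}$. For growing $d$ it is $\exp(O(\log^2d))$, even if $\Lambda/\varepsilon$ is exponential in $d$. In particular, the exponential lower bound of [18] for arbitrary profiles ceases to hold once the sum is clipped to $[-1,1]$. We know of no published upper bound for $M_n$ with $p<1$ better than those inherited from $p=1$. Networks of bounded size were obtained by Maiorov and Pinkus [14] from Kolmogorov's superposition theorem, but they require a second hidden layer which depends on the function.

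Several ingredients of the proofs are classical. The use of singular measures, such as Riesz products, to approximate one character by others in $L_p$, $p<1$, goes back to de Leeuw [4] and Shapiro [16]; see also Aleksandrov [1]. Coalescing directions were used in $L_2$ by Oskolkov [15]. Our lower bound combines finite configurations that annihilate ridge sums (cf. Christ [3]) with the probe argument of the theory of prevalence [8]. The new step is a Riesz product which *halves the number of variables* of a plane wave, by means of linear maps that do not depend on the wave.

The paper makes three contributions.

(i) We prove (1), and the resulting rate $\exp(-cn^{1/\lceil\log_2d\rceil})$ on $\mathcal B^r$.

(ii) We prove an exponential lower bound for most functions in $\mathcal B^r$. It matches the upper bound, up to the constant in the exponent, in the plane, and in every dimension for ridge functions of at least $d/2$ variables.

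(iii) We prove the analogue of the Vostrecov–Kreines theorem for $p<1$.

For $M_n$ with $d\ge3$ our two bounds do not meet, and we do not know whether (1) can be made polynomial in $d$. The profiles we construct oscillate very rapidly. The results thus concern the expressive power of one hidden layer, and make no claim about training or about standard activation functions.

## 2. PRELIMINARIES

We write $|x|$ for the Euclidean norm of a vector, $|E|$ for the Lebesgue measure of a set, and $\#\mathcal A$ for cardinality. An unnumbered $c$ denotes a positive constant which may change from line to line.

For $p>0$ let $\|f\|_{L_p}=(\int_{B^d}|f|^p\,dx)^{1/p}$. Convergence in measure is described by the Ky Fan functional
$$\|f\|_{L_0}=\inf\big\{t>0:\ |\{x\in B^d:|f(x)|>t\}|\le t\big\}.$$
It satisfies the triangle inequality, and Chebyshev's inequality gives
$$\|f\|_{L_0}^{1+p}\le\|f\|_{L_p}^p\qquad(p>0).\tag{2}$$
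For $p\ge0$ put $\operatorname{dist}(f,M,L_p)=\inf_{h\in M}\|f-h\|_{L_p}$. When $0<p<1$ we use the inequality $|a+b|^p\le|a|^p+|b|^p$ without comment.

Let $1\le\ell<d$. Denote by $M_{n,\ell}$ the set of sums
$$h(x)=\sum_{i=1}^n g_i(A_ix),$$
where the $A_i:\mathbb R^d\to\mathbb R^\ell$ are linear and the $g_i:\mathbb R^\ell\to\mathbb R$ are Borel functions. Thus $M_n=M_{n,1}$. For a set $\mathcal A$ of linear maps, let $M(\mathcal A)$ be the linear span of the functions $g(Ax)$ with $A\in\mathcal A$ and $g$ continuous and real-valued. Let $M_{\mathbb C}(\mathcal A)$ be its complexification. The upper bounds below use only continuous profiles, while the lower bounds allow all Borel profiles.

For $\Lambda\ge1$, the class $\operatorname{Lip}(\Lambda)$ consists of all $f:B^d\to[-1,1]$ with $|f(x)-f(y)|\le\Lambda|x-y|$.

We recall the class and the measure of [13]. Let $\mathcal P_s$ be the space of polynomials of degree at most $s$. Let $\Phi_N$ be the orthogonal complement of $\mathcal P_{2^N}$ in $\mathcal P_{2^{N+1}}$ with respect to $L_2(B^d)$. For $r>0$ set
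$$G_N^r=\{f\in\Phi_N:\|f\|_{L_2}\le2^{-rN}\},\qquad \mathcal B^r=\Big\{\sum_{N=0}^\infty f_N:\ f_N\in G_N^r\Big\}.$$
The uniform measure $\mu$ on $\mathcal B^r$ is the law of $\sum f_N$, where the $f_N$ are independent and uniformly distributed in the balls $G_N^r$. The probabilistic width is
$$d_{n,\delta}(\mathcal B^r,\mu,M_{n,\ell})_{L_p}=\inf_{\mu(E)=1-\delta}\ \sup_{f\in E}\ \operatorname{dist}(f,M_{n,\ell},L_p).$$

## 3. CONSTRUCTION OF THE DIRECTIONS

Fix $0<p<1$. In this section we approximate a single plane wave $e^{i\xi\cdot z}$, using directions that do not depend on $\xi$. The approximant will be random, and accurate on average at every point $z$.

By a *random function* we mean a continuous function of $z$ and of finitely many independent phases, each uniformly distributed on $[0,2\pi]$. Expectation over the phases is denoted by $\mathbb E$.

For $T\ge2$ and phases $\phi_1,\phi_2,\dots$, consider the Riesz products
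$$P_0(t)=1,\qquad P_j(t)=\prod_{s=1}^j\big(1-\cos(T^st+\phi_s)\big).$$
By independence, for every real $t$,
$$\mathbb E\,P_k(t)^p=\gamma^k,\qquad \gamma:=\frac1{2\pi}\int_0^{2\pi}(1-\cos\phi)^p\,d\phi.\tag{3}$$
The function $1-\cos\phi$ has mean $1$ and $u\mapsto u^p$ is strictly concave. Hence $0<\gamma<1$. This is the point at which the construction fails for $p\ge1$.

For $z=(x,y)\in\mathbb R^m\times\mathbb R^m$ define the linear maps
$$U_j^{\pm}z=x\pm T^{-j}y\in\mathbb R^m,\qquad j=1,\dots,k.\tag{4}$$

**LEMMA 1.** *Let $m,k\ge1$ be integers, $R\ge1$ and $T\ge2$. For every $\xi\in\mathbb R^{2m}$ with $|\xi|\le R$ there is a random function*
$$H_\xi(z)=\sum_{s=1}^{3^k-1}\alpha_s\,e^{i\eta_s\cdot V_sz}\tag{5}$$
*such that*
$$\mathbb E\,|e^{i\xi\cdot z}-H_\xi(z)|^p\le\gamma^k+\big(2^{k+1}R^2/T\big)^p\qquad(|z|\le R).\tag{6}$$
*Here each $V_s$ is one of the $2k$ maps (4), $|\eta_s|\le2RT^k$, and $|\alpha_s|\le1$. Only the coefficients $\alpha_s$ are random.*

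*Proof.* Write $\xi=(\omega,\beta)$ with $\omega,\beta\in\mathbb R^m$. For $u\in\mathbb R^m$ put
$$\theta_j(u)=T^j\beta\cdot u+\phi_j,\qquad Q_j(u)=e^{i\omega\cdot u}P_{j-1}(\beta\cdot u),$$
and define
$$H_\xi(z)=\frac12\sum_{j=1}^k\sum_{\pm}Q_j(U_j^\pm z)\,e^{\pm i\theta_j(U_j^\pm z)}.\tag{7}$$
Expand each factor of $P_{j-1}$ into three exponentials. The term of (7) with index $(j,\pm)$ becomes a combination of $3^{j-1}$ functions $e^{i\eta\cdot U_j^\pm z}$, with coefficients of modulus at most $1$ and frequencies
$$\eta=\omega+\Big(\pm T^j+\sum_{s<j}\epsilon_sT^s\Big)\beta,\qquad\epsilon_s\in\{-1,0,1\}.$$
These satisfy $|\eta|\le R(1+T+\dots+T^k)\le2RT^k$. Since $2\sum_{j=1}^k3^{j-1}=3^k-1$, the function $H_\xi$ has the form (5).

To prove (6), observe that
$$\pm\theta_j(U_j^\pm z)=\pm\theta_j(x)+\beta\cdot y.$$
Let $\widetilde H$ be obtained from (7) by replacing $Q_j(U_j^\pm z)$ with $Q_j(x)$. The resulting sum telescopes:
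$$\begin{aligned}\widetilde H(z)&=e^{i\xi\cdot z}\sum_{j=1}^kP_{j-1}(\beta\cdot x)\cos\theta_j(x)\\&=e^{i\xi\cdot z}\sum_{j=1}^k\big(P_{j-1}(\beta\cdot x)-P_j(\beta\cdot x)\big)=e^{i\xi\cdot z}\big(1-P_k(\beta\cdot x)\big).\end{aligned}$$

It remains to estimate the effect of the replacement. Every factor of $P_{j-1}$ lies in $[0,2]$, so
$$|\nabla Q_j|\le2^{j-1}R\,(1+T+\dots+T^{j-1})\le2^jRT^{j-1}.$$
Also $|U_j^\pm z-x|\le RT^{-j}$ when $|z|\le R$. Hence
$$|H_\xi(z)-\widetilde H(z)|\le\sum_{j=1}^k2^jR^2/T\le2^{k+1}R^2/T.$$
Thus $|e^{i\xi\cdot z}-H_\xi(z)|\le P_k(\beta\cdot x)+2^{k+1}R^2/T$, and (6) follows from (3). ∎

Each term of (5) is a plane wave in half as many variables, so the lemma can be applied to it again. The frequencies grow very quickly under this iteration, but their size has no influence on the number of maps. Put
$$\kappa=\log(1/\gamma),\qquad b=5+6/\kappa.$$
These numbers depend only on $p$.

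**LEMMA 2.** *Let $\ell\ge1$ and $\nu\ge0$ be integers, $\lambda\ge1$ and $R\ge1$. There is a set $\mathcal A$ of linear maps $\mathbb R^{2^\nu\ell}\to\mathbb R^\ell$ with*
$$\#\mathcal A\le b^{\nu(\nu+1)/2}\lambda^\nu$$
*and with the following property. For every $\xi\in\mathbb R^{2^\nu\ell}$, $|\xi|\le R$, there is a random function $h_\xi\in M_{\mathbb C}(\mathcal A)$ such that*
$$\mathbb E\,|e^{i\xi\cdot z}-h_\xi(z)|^p\le e^{-\lambda}\qquad(|z|\le R).\tag{8}$$

*Proof.* We use induction on $\nu$, for all $\lambda$ and $R$ simultaneously. For $\nu=0$ take the identity map and $h_\xi(z)=e^{i\xi\cdot z}$.

Let $\nu\ge1$ and $m=2^{\nu-1}\ell$. Set $k=\lceil(\lambda+2)/\kappa\rceil$. Then $k\le(1+3/\kappa)\lambda$, and hence $b\lambda\ge\lambda+2+2k$. It follows that
$$\gamma^k\le e^{-\lambda-2},\qquad 3^ke^{-b\lambda}\le e^{-\lambda-2},\qquad 2k\le b\lambda.\tag{9}$$
Choose $T\ge2$ so large that $(2^{k+1}R^2/T)^p\le e^{-\lambda-2}$.

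Apply the induction hypothesis in $\mathbb R^m$ with the parameters $\lambda'=b\lambda$ and $R'=2RT^k$. It gives a set $\mathcal A'$ and random functions $h'_\eta\in M_{\mathbb C}(\mathcal A')$ for $|\eta|\le R'$. Define
$$\mathcal A=\{A'U_j^\pm:\ A'\in\mathcal A',\ 1\le j\le k\}.$$
This set does not depend on $\xi$, and by (9)
$$\#\mathcal A\le b\lambda\cdot b^{\nu(\nu-1)/2}(b\lambda)^{\nu-1}=b^{\nu(\nu+1)/2}\lambda^\nu.$$

Given $\xi$, take the function (5) and put
$$h_\xi(z)=\sum_{s=1}^{3^k-1}\alpha_s\,h'_{\eta_s}(V_sz)\in M_{\mathbb C}(\mathcal A).$$
If $|z|\le R$, then $|V_sz|\le2R\le R'$. Since $|\alpha_s|\le1$ for all values of the phases, the induction hypothesis gives
$$\mathbb E\,|H_\xi(z)-h_\xi(z)|^p\le3^ke^{-b\lambda}.$$
Together with (6) and (9), this bounds the left side of (8) by $3e^{-\lambda-2}<e^{-\lambda}$. ∎

For $\ell=1$ the directions obtained are the tensor products
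$$(1,\pm T_1^{-j_1})\otimes\cdots\otimes(1,\pm T_\nu^{-j_\nu}),$$
where $T_1,\dots,T_\nu$ are the values of $T$ at the successive steps.

## 4. MAIN RESULTS

Throughout this section $1\le\ell<d$ and
$$\nu=\lceil\log_2(d/\ell)\rceil.$$
Ordinary ridge functions correspond to $\ell=1$.

**THEOREM 1.** *Let $0<p<1$, $\Lambda\ge1$ and $0<\varepsilon\le1/3$. There is a set $\mathcal A$ of linear maps $\mathbb R^d\to\mathbb R^\ell$ with*
$$\#\mathcal A\le\big(d^{c_1}\log(\Lambda/\varepsilon)\big)^\nu,$$
*where $c_1$ depends only on $p$, which has the following property. For every Borel probability measure $\rho$ on $B^d$ there is a continuous function $w\ge0$ with*
$$\Big(\int w^p\,d\rho\Big)^{1/p}\le\varepsilon$$
*such that for every $f\in\operatorname{Lip}(\Lambda)$ some $h\in M(\mathcal A)$ satisfies $|f-h|\le w$ on $B^d$.*

In the next two theorems $r>0$, $0\le p<1$ and $n\ge1$. The constants are positive and depend only on $r$, $d$ and $p$.

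**THEOREM 2.** *Every $f\in\mathcal B^r$ satisfies*
$$\operatorname{dist}(f,M_{n,\ell},L_p)\le c_2\exp(-c_3n^{1/\nu}).$$
*The $n$ linear maps can be chosen independently of $f$.*

**THEOREM 3.**
$$\mu\big\{f\in\mathcal B^r:\ \operatorname{dist}(f,M_{n,\ell},L_p)\ge e^{-c_4n}\big\}\ge1-e^{-n}.$$

In the uniform norm, ridge functions with directions in $\mathcal A\subset S^{d-1}$ are fundamental exactly when no nonzero homogeneous polynomial vanishes on $\mathcal A$ [17, 10]. For $p<1$, only products of linear forms are an obstruction.

**THEOREM 4.** *Let $0\le p<1$ and $\mathcal A\subset S^{d-1}$. The space $M(\mathcal A)$ is dense in $L_p(B^d)$ if and only if $\mathcal A$ is not contained in a finite union of hyperplanes through the origin.*

For example, sums of ridge functions with directions on the cone $a_1^2=a_2^2+a_3^2$ are dense in $L_p(B^3)$, $p<1$, although all of them are weak solutions of the wave equation.

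Theorems 2 and 3 give the following estimate of the probabilistic width.

**COROLLARY 1.** *If $0\le p<1$ and $0\le\delta<1-e^{-n}$, then*
$$e^{-c_4n}\le d_{n,\delta}(\mathcal B^r,\mu,M_{n,\ell})_{L_p}\le c_2\exp(-c_3n^{1/\nu}).$$
*If $2\ell\ge d$, in particular for $M_n$ in the plane, then for $\mu$-almost every $f$ and all sufficiently large $n$*
$$e^{-c_4n}\le\operatorname{dist}(f,M_{n,\ell},L_p)\le c_2e^{-c_3n}.$$

Indeed, a set of measure $1-\delta>e^{-n}$ must meet the set in Theorem 3. The second assertion follows from the Borel–Cantelli lemma, since $\nu=1$ in that case.

We turn to neural networks. Maiorov and Pinkus [14] constructed a real analytic, strictly increasing sigmoidal function $\sigma$ with the following property. Every sum of $n$ continuous ridge functions is a uniform limit on $B^d$ of elements of $\mathcal H_{3n}$, where
$$\mathcal H_n=\Big\{\sum_{i=1}^n u_i\,\sigma(a_i\cdot x+t_i):\ a_i\in\mathbb R^d,\ u_i,t_i\in\mathbb R\Big\}.$$
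Fix this $\sigma$, and let $\operatorname{clip}(t)=\max(-1,\min(1,t))$.

**COROLLARY 2.** *Let $\Lambda\ge1$ and $0<\varepsilon\le1/3$. There is an $n$ satisfying (1), with an absolute constant $c$, for which the following holds. For every Borel probability measure $\rho$ on $B^d$ there is a compact set $K$ with $\rho(K)\ge1-\varepsilon$ such that every $f\in\operatorname{Lip}(\Lambda)$ admits a network $h\in\mathcal H_n$ with*
$$\max_K|f-h|\le\varepsilon\qquad\text{and}\qquad\int|f-\operatorname{clip}(h)|^2\,d\rho\le\varepsilon^2.$$

To see this, put $\eta=\varepsilon^2/8$ and apply Theorem 1 with $\ell=1$, $p=1/2$ and accuracy $\eta^3$. The set $K=\{w\le\eta\}$ has $\rho(K)\ge1-\eta$ by Chebyshev's inequality. Replace the ridge sum by a network $h$ within uniform distance $\eta$. Then $|f-h|\le2\eta$ on $K$. Since $|f-\operatorname{clip}(h)|\le\min(2,|f-h|)$ everywhere, the integral is at most $4\eta^2+4\eta\le\varepsilon^2$.

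The lower bounds rest on one auxiliary lemma.

**LEMMA 3.** *For every integer $m\ge2$ there is a polynomial $\psi$ of degree $2\cdot100^m$, orthogonal to $\mathcal P_1$ and with $\|\psi\|_{L_2}\le3$, such that*
$$\operatorname{dist}(t\psi,M_{m,\ell},L_0)\ge t\,e^{-c_5m}\qquad(0<t\le1).$$
*The constant $c_5$ depends only on $d$.*

*Proof.* Let $S=100^m$ and $\varphi(x)=(1-|x|^2)^S$. Let $\psi$ be $\varphi$ minus its orthogonal projection onto $\mathcal P_1$. Then $\|\psi\|_{L_2}\le|B^d|^{1/2}\le3$.

Let $h=\sum_{i=1}^mg_i(A_ix)\in M_{m,\ell}$. As $\ell<d$, we may choose $v_i\in\ker A_i$ with $|v_i|=3^{-i}$. For $I\subset\{1,\dots,m\}$ put $v_I=\sum_{i\in I}v_i$. Then
$$3^{-m}/2\le|v_I|\le1/2\qquad(I\ne\emptyset).$$
The iterated difference
$$\Delta u(x)=\sum_I(-1)^{|I|}u(x+v_I)$$
annihilates each $g_i(A_ix)$. Since $m\ge2$, it also annihilates $\mathcal P_1$. Thus $\Delta(t\psi-h)=t\Delta\varphi$.

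Let $U=\{x:|x|\le10^{-m}/2\}$. For $x\in U$ we have $\varphi(x)\ge1-S|x|^2\ge3/4$. If $I\ne\emptyset$, then $3^{-m}/4\le|x+v_I|\le1$, and so
$$0\le\varphi(x+v_I)\le\exp\big(-(100/9)^m/16\big)\le2^{-m-2}.$$
Hence $\Delta\varphi\ge1/2$ on $U$.

It follows that for each $x\in U$ at least one of the $2^m$ points $x+v_I$ lies in the set
$$F=\{y\in B^d:\ |t\psi(y)-h(y)|\ge t2^{-m-1}\}.$$
Therefore $|F|\ge2^{-m}|U|$, and
$$\|t\psi-h\|_{L_0}\ge\min\big(t2^{-m-1},\,2^{-m}|U|\big)\ge te^{-c_5m}.\qquad∎$$

### 4.1. Proof of Theorem 1

We first pass to trigonometric polynomials. Let $\Pi$ be the nearest-point map of $\mathbb R^d$ onto $B^d$. For $f\in\operatorname{Lip}(\Lambda)$ put
$$\tilde f(x)=f\big(\Pi(\arcsin\sin x_1,\dots,\arcsin\sin x_d)\big).$$
This function equals $f$ on $B^d$ and is $2\pi$-periodic in each variable. It is bounded by $1$ and has Lipschitz constant at most $\Lambda$.

The Fejér kernel $K_N(t)=N^{-1}\sin^2(Nt/2)/\sin^2(t/2)$ has mean $1$ and satisfies $t^2K_N(t)\le\pi^2/N$ on $[-\pi,\pi]$. Let $F$ be the convolution of $\tilde f$ with the product of $d$ such kernels, with respect to the normalized measure on the torus. By the Cauchy–Schwarz inequality,
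$$|\tilde f-F|\le\pi\Lambda\sqrt{d/N}.$$
Moreover $F$ is real, and
$$F(x)=\sum_{\xi\in\Xi}\hat F(\xi)e^{i\xi\cdot x},\qquad|\hat F(\xi)|\le1,\qquad\Xi=\mathbb Z^d\cap(-N,N)^d.$$
Set
$$\varepsilon_1=2^{-1/p}\varepsilon,\qquad N=\lceil\pi^2d\Lambda^2/\varepsilon_1^2\rceil,\qquad\lambda=\log\big(2(2N)^d\varepsilon^{-p}\big).$$
Then $|f-F|\le\varepsilon_1$ on $B^d$.

Since $d\le2^\nu\ell$, we may regard $\mathbb R^d$ as a coordinate subspace of $\mathbb R^{2^\nu\ell}$. Apply Lemma 2 with this $\lambda$ and $R=N\sqrt d$, and restrict the maps and the functions $h_\xi$ to $\mathbb R^d$. The resulting set $\mathcal A$ depends neither on $f$ nor on $\rho$.

To bound its size, note that $\log(\Lambda/\varepsilon)\ge1$, so that $\lambda\le c(p)\,d^2\log(\Lambda/\varepsilon)$. Also $\nu\le1+\log_2d$, so that $b^{(\nu+1)/2}\le b\,d^{(\log_2b)/2}$. As $d\ge2$, constant factors can be absorbed into a power of $d$, and
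$$\#\mathcal A\le\big(b^{(\nu+1)/2}\lambda\big)^\nu\le\big(d^{c_1}\log(\Lambda/\varepsilon)\big)^\nu.$$

Consider the random function
$$w(x)=\varepsilon_1+\sum_{\xi\in\Xi}|e^{i\xi\cdot x}-h_\xi(x)|.$$
By (8), at every point $x\in B^d$,
$$\mathbb E\,w(x)^p\le\varepsilon^p/2+(2N)^de^{-\lambda}=\varepsilon^p.$$
Given $\rho$, Fubini's theorem provides values of the phases for which $\int w^p\,d\rho\le\varepsilon^p$. Fix these values, which do not depend on $f$. For $f\in\operatorname{Lip}(\Lambda)$, the function
$$h=\operatorname{Re}\sum_{\xi\in\Xi}\hat F(\xi)h_\xi$$
belongs to $M(\mathcal A)$ and satisfies $|f-h|\le|f-F|+|F-h|\le w$ on $B^d$. ∎

### 4.2. Proof of Theorem 2

By (2) we may assume that $0<p<1$. Let $f=\sum f_j\in\mathcal B^r$, and for an integer $N\ge1$ put $F=\sum_{j<N}f_j\in\mathcal P_{2^N}$. Then
$$\|F\|_{L_2}\le c,\qquad\|f-F\|_{L_p}\le c\|f-F\|_{L_2}\le c2^{-rN}.$$

Kellogg's inequality [9] states that $\max_{B^d}|\nabla P|\le s^2\max_{B^d}|P|$ for real $P\in\mathcal P_s$. Hence $|F|\ge\frac12\max_{B^d}|F|$ at all points of $B^d$ within distance $4^{-N}/2$ of a point where the maximum is attained. These points form a set of measure at least $c4^{-dN}$. Consequently
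$$\max_{B^d}|F|\le V:=c_62^{dN},$$
where $c_6\ge1$ depends only on $r$ and $d$. By Kellogg's inequality again, $F/V\in\operatorname{Lip}(4^N)$.

Apply Theorem 1 with $\Lambda=4^N$, $\varepsilon=2^{-rN}/(3V)$, and the normalized Lebesgue measure. We obtain a set $\mathcal A$, independent of $f$, with
$$\#\mathcal A\le(c_7N)^\nu,\qquad\operatorname{dist}(f,M(\mathcal A),L_p)\le c2^{-rN}.$$
Now take $N=\lfloor n^{1/\nu}/c_7\rfloor$. If this number is zero, then $n$ is bounded and the approximant $h=0$ suffices. ∎

The proof uses only the rate of polynomial approximation in $L_2$. By Jackson's theorem it therefore applies to the Sobolev classes $W_2^r$ as well.

### 4.3. Proof of Theorem 3

By (2) it is enough to treat $p=0$. The difference of two functions close to $M_{n,\ell}$ is close to $M_{2n,\ell}$. By Lemma 3, the set of such functions must therefore be very thin in the direction of $\psi$.

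Take $\psi$ from Lemma 3 with $m=2n$. Let $N$ be the least integer with $2^N\ge100^m$, and put
$$X=\Phi_0\oplus\dots\oplus\Phi_N,\qquad D=\dim X,\qquad G=G_0^r+\dots+G_N^r.$$
Then $\psi\in X$ and $D\le e^{cn}$. The convex body $G$ contains the $L_2$-ball of $X$ with center $0$ and radius $2^{-rN}$. Set
$$\tau=\frac{2^{-rN}}{3D},\qquad J=\lceil e^{n+1}\rceil,\qquad\varepsilon=\frac{\tau}{2J}\,e^{-c_5m}.$$
We have $\varepsilon\ge e^{-cn}$, and $t\psi\in D^{-1}G$ for $0\le t\le\tau$.

Consider the set
$$E=\{f\in\mathcal B^r:\ \operatorname{dist}(f,M_{n,\ell},L_0)<\varepsilon\}.$$
It is open in the $L_2$-topology of $\mathcal B^r$, and hence measurable. Fix the tail $f''=\sum_{j>N}f_j$ and let
$$E'=\{f'\in G:\ f'+f''\in E\}.$$

The translates $E'+(j\tau/J)\psi$, $j=1,\dots,J$, are pairwise disjoint. Otherwise two elements of $E$ would differ by $t\psi$ for some $t\in[\tau/J,\tau]$. This would give
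$$\operatorname{dist}(t\psi,M_{2n,\ell},L_0)<2\varepsilon\le te^{-c_5m},$$
contrary to Lemma 3. All the translates lie in $G+D^{-1}G=(1+1/D)G$. Comparing volumes in $X$, we obtain
$$J\operatorname{vol}(E')\le(1+1/D)^D\operatorname{vol}(G)\le e\operatorname{vol}(G).$$

Under $\mu$, the component $f'$ is uniformly distributed in $G$ and is independent of $f''$. Integration over $f''$ gives $\mu(E)\le e/J\le e^{-n}$. ∎

### 4.4. Proof of Theorem 4

Suppose that $\mathcal A$ lies in a union of $m\ge2$ hyperplanes through the origin. Then $M(\mathcal A)\subset M_{m,d-1}$, which is not dense by Lemma 3 and (2).

Now suppose that $\mathcal A$ lies in no such union. We may assume that $0<p<1$. Let $X$ be the closure of $M_{\mathbb C}(\mathcal A)$ in $L_p$, and let
$$Z=\{\zeta\in\mathbb R^d:\ g(\zeta\cdot x)\in X\text{ for all continuous }g\}.$$
The set $Z$ contains $\mathcal A$ and is invariant under multiplication by real scalars. Since $X$ is closed under uniform limits, membership in $Z$ may be tested on the monomials $g(u)=u^s$ alone, or on the exponentials $g(u)=e^{itu}$, $t\in\mathbb R$, alone.

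First, $Z$ is a real algebraic set, by the argument of [10]. Suppose that every homogeneous polynomial vanishing on $Z$ vanishes at $\xi$. A linear functional on the homogeneous polynomials of degree $s$, applied to $(\zeta\cdot x)^s$, gives a homogeneous polynomial in $\zeta$. Hence $(\xi\cdot x)^s$ is a linear combination of the functions $(\zeta\cdot x)^s$, $\zeta\in Z$. This holds for all $s$, and so $\xi\in Z$.

Next we show that $Z$ contains its tangent vectors:
$$\zeta\in Z,\quad\operatorname{dist}(\zeta+s\xi,Z)=o(|s|)\ \text{ as }s\to0\quad\Longrightarrow\quad\xi\in Z.\tag{10}$$
The hypothesis is preserved when $\xi$ is multiplied by a scalar, so it suffices to prove that $e^{i\xi\cdot x}\in X$. By homogeneity,
$$\operatorname{dist}(\xi+t\zeta,Z)=|t|\operatorname{dist}(\zeta+\xi/t,Z)\to0\qquad(|t|\to\infty).$$
Thus the $L_p$-distance from $e^{i(\xi+t\zeta)\cdot x}$ to $X$ tends to zero as $|t|\to\infty$.

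Fix $k$ and let $T\ge3$. The function $e^{i\xi\cdot x}(1-P_k(\zeta\cdot x))$ is a combination of $3^k-1$ such exponentials, with coefficients of modulus at most $1$ and with $|t|\ge T/2$. Its distance to $X$ therefore tends to zero as $T\to\infty$, uniformly in the phases. By (3), for each $T$ the phases can be chosen so that $\int_{B^d}P_k(\zeta\cdot x)^p\,dx\le\gamma^k|B^d|$. Hence
$$\operatorname{dist}(e^{i\xi\cdot x},X,L_p)^p\le\gamma^k|B^d|.$$
Letting $k\to\infty$ proves (10).

Finally, we use three standard facts from real algebraic geometry [2, Sections 2.8 and 3.3]. A real algebraic set has finitely many irreducible components. A proper algebraic subset of an irreducible set has smaller dimension. An irreducible set of dimension $q$ is a smooth $q$-dimensional manifold outside a proper algebraic subset.

Let $Y$ be an irreducible component of $Z$. By these facts there is a point $\zeta\in Y$, lying on no other component, near which $Z$ is a smooth manifold of dimension $\dim Y$. Let $W$ be its tangent space at $\zeta$, regarded as a linear subspace of $\mathbb R^d$. By (10), $W\subset Z$. Also $\zeta\in W$, because $Z$ is a cone.

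Being irreducible, $W$ lies in a single component of $Z$. That component contains $\zeta$, so it is $Y$. Since $\dim W=\dim Y$, we conclude that $Y=W$.

Thus $Z$ is a finite union of linear subspaces. It contains $\mathcal A$, so one of them is $\mathbb R^d$. Hence $X$ contains all plane waves and coincides with the complex space $L_p$. Taking real parts completes the proof. ∎
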